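# Sharp Smoothed Linear Convergence of a Conjugate Gradient Projection Method for Convex Constrained Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

Conjugate gradient projection methods converge for solvable monotone equations with convex constraints, but their known linear rates assume an error bound or strong monotonicity. We show that a random right-hand side makes this assumption unnecessary. Let $F$ be monotone and locally Lipschitz on $\mathbb R^n$, and let $b$ have a density of total variation $V$. We apply the method of Liu, Jian and Jiang, with a different line search, to $F(x)=b$, $x\in\mathscr C$. Outside an event of probability $\delta$, whenever a solution and the starting point lie in a prescribed ball of radius $D$, the distance to the solution is halved every $O(1+(LDV/\delta)^2)$ iterations. Here $L$ bounds a local Lipschitz constant and the reciprocal of the initial step size. For Gaussian perturbations with variance $s^2$ per coordinate, $V^2\le n/s^2$. Examples show that the bound has the right order for this method when the starting point may depend on $b$, and that the factor $n$ is necessary in the Gaussian case. The proof rests on a tail estimate, with an absolute constant, for the error bound of any maximal monotone operator with bounded domain. It also applies to Lipschitz monotone variational inequalities on compact convex sets.

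## 1. Introduction

Monotone equations describe stationary points of convex and convex–concave functions, as well as many equilibrium models. Their right-hand sides are often measured data. We study the family of systems

$$F(x)=b,\qquad x\in\mathscr C, \tag{1}$$

where $\mathscr C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$(F(x)-F(y))^T(x-y)\ge0\qquad\text{for all }x,y\in\mathbb R^n.$$

We write $\|\cdot\|$ for the Euclidean norm, $P_{\mathscr C}$ for the projection and $N_{\mathscr C}$ for the normal cone. We also put $F_b=F-b$ and $F_k=F_b(x_k)$.

Derivative-free methods for (1) build on the hyperplane projection of Solodov and Svaiter [2] and its constrained version [3]. Liu, Jian and Jiang [1, Theorem 1] proved that their conjugate gradient projection method (CGPM) converges to a solution if one exists and $F$ is Lipschitz. They gave no rate. Lipschitz continuity is not needed for the convergence of related methods [4, 5]. With it, the usual worst-case estimate is $O(\varepsilon^{-2})$ iterations for the best residual (compare [7]), which says nothing about the distance to a solution. Linear rates are available under an additional error bound [3, 4, 6]. Cutting-plane methods depend logarithmically on the accuracy of a gap function [13], but they store matrices, whereas a CGPM stores a few vectors.

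An error bound is known to hold generically. By Mignot's theorem [8], the inverse of a maximal monotone operator is differentiable at almost every point of its domain; see also [10], and [9] for the role of this condition in the proximal point method. This does not bound the constant, so it gives no iteration count. Smoothed analysis [11] asks for such a count under a random perturbation of an arbitrary instance. The closest result of that kind known to us is due to Anagnostides and Sandholm [12]. It concerns gradient methods for matrix games with a Gaussian perturbation of the payoff matrix.

We give a smoothed analysis for general nonlinear monotone maps, perturbing only $b$. For a probability density $p$, let $V(p)$ be its total variation, which equals $\int\|\nabla p\|$ when $p$ is smooth. Two examples are useful:

- For $N(b_0,s^2I)$, we have $V(p)\le\sqrt n/s$.
- For the uniform law on a convex body containing a ball of radius $r$, $V(p)$ is surface area divided by volume, and is at most $n/r$.

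The contributions are the following.

(i) For a maximal monotone operator with domain in a ball of radius $D$, the error bound constant at $b$ exceeds $t$ with probability at most $113DV(p)/t$ (Lemma 6). The error bound holds on the whole domain. To our knowledge, this estimate is new.

(ii) For locally Lipschitz $F$, the convergence statement of [1] is strengthened, after a change of line search, to an explicit linear rate from the first iteration. It holds for all solvable right-hand sides outside a set of small probability (Theorem 1).

(iii) For this method, with the worst starting point in the ball, the dependence on $L$, $D$, $V$ and $\delta$ is of the right order. For Gaussian data and fixed confidence, so is the dependence on $n$ (Theorem 2).

(iv) For Lipschitz monotone variational inequalities on compact convex sets, a restarted accelerated method needs $O(1+LDV/\delta)$ evaluations per halving, with probability at least $1-\delta$ (Theorem 3).

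Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 gives the examples, Section 5 treats variational inequalities, and Section 6 concludes.

## 2. The CGPM Algorithm

### 2.1. The Search Direction

We keep the direction of [1]. Fix $\nu>1/2$, set $d_0=-F_0$, and for $k\ge1$ let

$$d_k=-F_k+\beta_k^{\rm LJJ}d_{k-1},\qquad
\beta_k^{\rm LJJ}=\frac{\|F_k\|^2-\max\left\{0,\frac{\|F_k\|}{\|F_{k-1}\|}F_k^TF_{k-1}\right\}}{\nu(\|F_k\|^2+\|d_{k-1}\|^2)}. \tag{2}$$

### 2.2. The Line Search Strategy

The acceptance test in [1] contains a factor that vanishes with the residual. Near a solution, the analysis there only guarantees that the squared distance drops by a multiple of $\|F_k\|^4$. That is too little to prove a linear rate.

We use instead a test of the type in [14]. The step $\alpha_k$ is the largest $\alpha\in\{\beta\rho^i:i=0,1,\dots\}$ with

$$-F_b(x_k+\alpha d_k)^Td_k\ge-\sigma F_k^Td_k. \tag{3}$$

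This is the only change to the iteration of [1]. We do not claim a linear rate for the original test.

### 2.3. Algorithm

**Algorithm 1.**

*Step 0.* Choose $x_0\in\mathscr C$, $\beta>0$, $\rho,\sigma\in(0,1)$ and $\nu>1/2$. Set $k=0$.

*Step 1.* If $F_k=0$, stop. In that case we regard all later iterates as equal to $x_k$.

*Step 2.* Compute $d_k$ from (2).

*Step 3.* Compute $\alpha_k$ from (3) and put $z_k=x_k+\alpha_kd_k$.

*Step 4.* Put

$$x_{k+1}=P_{\mathscr C}[x_k-\xi_kF_b(z_k)],\qquad \xi_k=\frac{F_b(z_k)^T(x_k-z_k)}{\|F_b(z_k)\|^2}.$$

Increase $k$ by one and go to Step 1.

The algorithm uses no information about the law of $b$. Two constants depend only on its parameters:

$$\tau=1-\frac1{2\nu},\qquad a=\frac{\rho\sigma(1-\sigma)\tau^2}{6}.$$

## 3. Convergence Property

**Assumption H.**

(H1) $F$ is continuous and monotone on $\mathbb R^n$.

(H2) $F$ is locally Lipschitz.

Fix a center, let $B_r$ be the closed ball of radius $r$ about it, and fix $D>0$ with $\mathscr C\cap B_D\ne\emptyset$. Put

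$$K=\mathscr C\cap B_{3D},\qquad D'=3D+2\beta\operatorname{diam}F(K).$$

Under (H2), $L$ denotes a Lipschitz constant of $F$ on $B_{D'}$, enlarged if necessary so that $L\ge1/\beta$. None of these quantities depends on $b$.

We first collect the standard facts that we use.

**Lemma 1** (see [15] for (i)–(iii) and [16] for (iv)).

*(i) The projection onto a nonempty closed convex set is nonexpansive.*

*(ii) Under (H1), each set $F^{-1}(b)$ is convex, and $F+N_\Omega$ is maximal monotone for every nonempty closed convex $\Omega$.*

*(iii) Let $A$ be maximal monotone. Its graph is closed. For $\lambda>0$, the map $(A+\lambda I)^{-1}$ is everywhere defined, single-valued, monotone and $1/\lambda$-Lipschitz. If $A^{-1}(b)\neq\emptyset$, then $(A+\lambda I)^{-1}(b)$ tends to the least-norm element of $A^{-1}(b)$ as $\lambda\downarrow0$.*

*(iv) If $\Phi(u,v)$ is finite everywhere, convex in $u$ and concave in $v$, then $\partial_u\Phi\times\partial_v(-\Phi)$ is maximal monotone.*

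Lemmas 2–4 follow the usual analysis of projection methods [1–3].

**Lemma 2** (see [1]). *The directions satisfy $F_k^Td_k\le-\tau\|F_k\|^2$ and $\|d_k\|\le2\|F_k\|$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$, the numerator in (2) lies in $[0,\|F_k\|^2]$ and the denominator is at least $2\nu\|F_k\|\|d_{k-1}\|$. Hence $\|d_k+F_k\|\le\|F_k\|/(2\nu)$, which gives both claims. □

**Lemma 3.** *Suppose (H1) holds and $F_k\ne0$. A trial step $\alpha$ satisfies (3) whenever*

$$\|F(x_k+\alpha d_k)-F(x_k)\|\le\tfrac12(1-\sigma)\tau\|F_k\|. \tag{4}$$

*In particular, Steps 3 and 4 are well defined. If $F$ is $L$-Lipschitz on the segment $[x_k,x_k+\beta d_k]$ and $L\ge1/\beta$, then*

$$\alpha_k\ge\frac{\rho(1-\sigma)\tau}{4L}. \tag{5}$$

*Proof.* By (4) and Lemma 2,

$$-F_b(x_k+\alpha d_k)^Td_k\ge-F_k^Td_k-(1-\sigma)\tau\|F_k\|^2\ge-\sigma F_k^Td_k.$$

Continuity gives (4) for small $\alpha$, and (3) forces $F_b(z_k)\neq0$. In the Lipschitz case, (4) holds for all $\alpha\le(1-\sigma)\tau/(4L)$. Either $\alpha_k=\beta\ge1/L$ or the step $\alpha_k/\rho$ was rejected, and (5) follows in both cases. □

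**Lemma 4.** *Suppose (H1) holds, $b\in F(\mathscr C\cap B_D)$ and $x_0\in\mathscr C\cap B_D$. Then all iterates lie in $K$ and all trial points lie in $B_{D'}$. For every solution $x^*$ of (1) and every $k$ with $F_k\neq0$,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\left(\frac{\sigma\tau\alpha_k\|F_k\|^2}{\|F_b(z_k)\|}\right)^2. \tag{6}$$

*If (H2) also holds, then for all $k$,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\frac{a^2}{L^2}\|F_k\|^2. \tag{7}$$

*Proof.* The definition of $\xi_k$ gives the identity

$$\|x_k-\xi_kF_b(z_k)-x^*\|^2=\|x_k-x^*\|^2-\xi_k^2\|F_b(z_k)\|^2-2\xi_kF_b(z_k)^T(z_k-x^*). \tag{8}$$

By (3) and Lemma 2, $\xi_k\|F_b(z_k)\|^2\ge\sigma\tau\alpha_k\|F_k\|^2$. Monotonicity gives $F_b(z_k)^T(z_k-x^*)\ge0$. Lemma 1(i) now yields (6).

Taking $x^*\in B_D$ shows that $\|x_k-x^*\|\le2D$, so $x_k\in K$. Thus $\|d_k\|\le2\operatorname{diam}F(K)$, and the segment $[x_k,x_k+\beta d_k]$ lies in $B_{D'}$.

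Under (H2), $\|F_b(z_k)\|\le(1+2L\alpha_k)\|F_k\|$. The function $\alpha/(1+2L\alpha)$ is increasing, so (5) gives

$$\frac{\alpha_k}{1+2L\alpha_k}\ge\frac{\rho(1-\sigma)\tau}{6L}.$$

Substituting in (6) proves (7). □

To turn (7) into a linear rate, we must bound $\|x_k-x^*\|$ by $\|F_k\|$. The next lemma is the main step. It shows that one large difference quotient of a firmly nonexpansive map forces large quotients along a fixed proportion of all directions. A covering argument is then needed only on lines, where its constant is $2$.

The reduction to lines is in the spirit of the method of rotations [17]. Integration by parts was used in a similar way in [18] to control the average Hessian of a convex function.

**Lemma 5.** *Let $G:\mathbb R^n\to\mathbb R^n$ satisfy $\|G(w)\|\le\theta$ and*

$$(G(w)-G(w'))^T(w-w')\ge\|G(w)-G(w')\|^2 \tag{9}$$

*for all $w,w'$. Define the open set*

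$$W=\{w:\ \|G(w+v)-G(w)\|>\|v\|/2\ \text{ for some }v\in\mathbb R^n\}.$$

*Then $\int_Wp\le112\,\theta V(p)$ for every $C^1$ probability density $p$ with $V(p)<\infty$.*

*Proof.* For $g\in\mathbb R^n$, let

$$W_g=\{w:\ g^T(G(w+hg)-G(w))>h/4\ \text{ for some }h\in(0,4\theta]\}.$$

The set of pairs $(w,g)$ with $w\in W_g$ is open. Expectations below refer to a standard Gaussian vector $g$.

*Step 1: from one direction to many.* Fix $w\in W$ and a corresponding $v$. Put

$$u=G(w+v)-G(w),\qquad h=2\|u\|\in(0,4\theta],\qquad u'=G(w+hg)-G(w).$$

Applying (9) at $w+hg$ and $w+v$ gives $(u'-u)^T(hg-v)\ge\|u'-u\|^2$. Therefore

$$\begin{aligned}
h\,g^Tu'&\ge h\,g^Tu+(u'-u)^Tv+\|u'-u\|^2\\
&\ge h\,g^Tu-\|v\|^2/4\\
&>h\,g^Tu-\|u\|^2.
\end{aligned}$$

If $g^Tu\ge\|u\|$, the last expression is at least $\|u\|^2=h^2/4$, and so $w\in W_g$. This event has probability $0.158\ldots>1/7$. By Fubini's theorem,

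$$\int_Wp\le7\,\mathbb E\int_{W_g}p. \tag{10}$$

*Step 2: an estimate on lines.* Fix $g\ne0$ and define

$$p_g(w)=\min_{|r|\le5\theta}p(w+rg).$$

Consider a line $r\mapsto y+rg$ with $y\perp g$, and regard $p$ and $p_g$ as functions of $r$ on it. By (9), the function $\varphi(r)=g^TG(y+rg)$ is Lipschitz and nondecreasing.

Let $U=\{r:y+rg\in W_g\}$. The inequality defining $W_g$ is strict. Hence every point of $U$ lies in an open interval $I$ with $|I|<5\theta$ and $\int_I\varphi'>|I|/4$. On such an interval $p_g\le\inf_Ip$, so

$$\int_Ip_g\le|I|\inf_Ip\le4\int_I\varphi'p.$$

A compact subset of $U$ is covered by finitely many of these intervals. In a minimal subcover, no point belongs to more than two of them. Summing, and then exhausting $U$ by compact sets, gives $\int_Up_g\le8\int_{\mathbb R}\varphi'p$.

The map $G$ is $1$-Lipschitz, so its Jacobian $G'$ exists almost everywhere. Integration over $y$ yields

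$$\int_{W_g}p_g\le8\int_{\mathbb R^n}g^TG'(w)g\;p(w)\,dw. \tag{11}$$

In addition, $p(w)-p_g(w)\le\int_{-5\theta}^{5\theta}|g^T\nabla p(w+rg)|\,dr$. Consequently

$$\int_{\mathbb R^n}(p-p_g)\le10\theta\int_{\mathbb R^n}|g^T\nabla p|. \tag{12}$$

*Step 3: averaging over directions.* We have $\mathbb E\,g^TG'g=\operatorname{div}G$ and $\mathbb E|g^T\nabla p|=\sqrt{2/\pi}\,\|\nabla p\|$. Since $G$ is bounded and Lipschitz, and $p$ and $\nabla p$ are integrable, integration by parts gives

$$\int p\operatorname{div}G=-\int G^T\nabla p\le\theta V(p).$$

Adding (11) and (12) and taking expectations, we obtain

$$\mathbb E\int_{W_g}p\le\left(8+10\sqrt{2/\pi}\right)\theta V(p)\le16\,\theta V(p).$$

Together with (10), this proves the lemma. □

We transfer this estimate to monotone operators through Minty's parametrization of the graph (see [10, 15]).

**Lemma 6.** *Let $A$ be maximal monotone on $\mathbb R^n$, with domain in a ball of radius $R$. For $t>0$, let $E_t(A)$ be the set of $b$ for which there exist $x,x',b'$ with*

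$$b\in A(x),\qquad b'\in A(x'),\qquad\|x'-x\|>t\|b'-b\|.$$

*Then $E_t(A)$ is a Borel set, and every probability density $p$ of finite total variation satisfies*

$$\int_{E_t(A)}p\le\frac{113\,R\,V(p)}{t}. \tag{13}$$

*Proof.* Write $E=E_t(A)$. The admissible quadruples $(x,b,x',b')$ form a relatively open subset of a closed set. They therefore form a $\sigma$-compact set, and its projection $E$ is $\sigma$-compact too.

Mollification does not increase $V(p)$ and converges in $L^1$, so we may assume that $p$ is smooth. After a translation of $x$, we may also assume that the ball is centered at $0$.

Put $\lambda=1/t$, $\theta=\lambda R$ and $G=\lambda(A+\lambda I)^{-1}$. Thus

$$G(b+\lambda x)=\lambda x\qquad\text{whenever }b\in A(x).$$

It follows that $\|G\|\le\theta$, and monotonicity of $A$ gives (9). Let $W$ be the set in Lemma 5.

For $b\in E$, let $x(b)$ be the least-norm element of $A^{-1}(b)$. By Lemma 1(iii), this is a Borel function of $b$. There is a pair $(x',b')$ in the graph of $A$ with $\|x'-x(b)\|>t\|b'-b\|$. Indeed, if $A^{-1}(b)$ is a singleton, this is the definition of $E$. Otherwise take $b'=b$ and any other $x'\in A^{-1}(b)$.

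The points $w=b+\lambda x(b)$ and $w'=b'+\lambda x'$ satisfy

$$\|w'-w\|\le\|b'-b\|+\lambda\|x'-x(b)\|<2\lambda\|x'-x(b)\|=2\|G(w')-G(w)\|.$$

Hence $b+\lambda x(b)\in W$ for every $b\in E$.

For $r\in[0,1]$, define $\Psi_r(b)=b+r\lambda x(b)$ on $E$. Monotonicity gives $\|\Psi_r(b_1)-\Psi_r(b_2)\|\ge\|b_1-b_2\|$. The inverse of $\Psi_r$ is thus $1$-Lipschitz and does not increase Lebesgue measure. So, for every Borel function $f\ge0$,

$$\int_Ef(\Psi_r(b))\,db\le\int_{\mathbb R^n}f. \tag{14}$$

Finally, for $b\in E$,

$$p(b)\le(p\mathbf 1_W)(\Psi_1(b))+\theta\int_0^1\|\nabla p(\Psi_r(b))\|\,dr.$$

Integrating over $E$ and using (14) and Lemma 5, we get

$$\int_Ep\le\int_Wp+\theta V(p)\le113\,\theta V(p).\qquad\square$$

We can now prove the main result. Part (i) is the known type of convergence statement, and part (ii) could also be derived from Mignot's theorem. Part (iii) is the new assertion.

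**Theorem 1.** *Suppose (H1) holds, and let $\{x_k\}$ be generated by Algorithm 1.*

*(i) For every $b\in F(\mathscr C)$ and every $x_0\in\mathscr C$, the whole sequence converges to a solution of (1).*

*(ii) If (H2) holds, then for Lebesgue almost every $b\in F(\mathscr C)$ the convergence is Q-linear from every $x_0\in\mathscr C$.*

*(iii) Suppose (H2) holds. Let $b$ have a density $p$ with $V(p)\le V<\infty$, let $\delta\in(0,1)$, and put*

$$T=\left(\frac{339\,LDV}{a\,\delta}\right)^2.$$

*There is a Borel set $E$ with $\mathbb P(b\in E)\le\delta$ such that, for every $b\in F(\mathscr C\cap B_D)\setminus E$, system (1) has a unique solution $x^*$ and*

$$\|x_{k+1}-x^*\|\le e^{-1/(2T)}\|x_k-x^*\| \tag{15}$$

*for all $k\ge0$ and all $x_0\in\mathscr C\cap B_D$. In particular, $\|x_k-x^*\|\le\varepsilon$ and $\|F_k\|\le L\varepsilon$ for every $k\ge2T\ln(2D/\varepsilon)$.*

*Proof.* (i) Choose $D$ so that $B_D$ contains $x_0$ and a solution. Suppose that $\inf_k\|F_k\|>0$. Since $F$ is uniformly continuous on $B_{D'}$ and $\{d_k\}$ is bounded, (4) holds for all $\alpha$ below a threshold independent of $k$. Hence $\inf_k\alpha_k>0$.

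The values $F_b(z_k)$ are bounded, so the term subtracted in (6) is bounded away from zero. This is impossible. Thus either the algorithm stops at a solution, or a subsequence of $\{F_k\}$ tends to zero. In the second case, compactness of $K$ gives a cluster point that solves (1). Applying (6) to this point shows that the whole sequence converges to it.

(iii) Apply Lemma 6 to $A=F+N_K$, with $R=3D$ and $t=339DV/\delta$. The set $E=E_t(A)$ has probability at most $\delta$.

Let $b\notin E$ and let $x^*\in\mathscr C\cap B_D$ solve (1). Since $F(x)\in A(x)$ for every $x\in K$, the definition of $E$ gives

$$\|x-x^*\|\le t\|F(x)-b\|\qquad\text{for all }x\in K. \tag{16}$$

Thus $x^*$ is an isolated point of the convex solution set, so it is the only solution. Combining (7) and (16), we obtain

$$\|x_{k+1}-x^*\|^2\le\left(1-\frac{a^2}{L^2t^2}\right)\|x_k-x^*\|^2\le e^{-1/T}\|x_k-x^*\|^2.$$

This is (15). The last assertion follows from $\|x_0-x^*\|\le2D$ and the Lipschitz bound.

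(ii) Let $p$ be the standard Gaussian density, and center the balls at a point of $\mathscr C$. Write $E(D,\delta)$ for the set in (iii). The set

$$\bigcup_{D\in\mathbb N}\ \bigcap_{j\ge2}E(D,1/j)$$

has Gaussian measure zero, and hence Lebesgue measure zero. Given $b\in F(\mathscr C)$ outside it and $x_0\in\mathscr C$, choose an integer $D$ such that $B_D$ contains $x_0$ and a solution. Then (15) holds with $\delta=1/j$ for some $j$. □

**Remark 1.** For $b\sim N(b_0,s^2I)$ with any mean $b_0$, the iteration count in (iii) is

$$O\!\left(\frac{nL^2D^2}{s^2\delta^2}\ln\frac{2D}{\varepsilon}\right).$$

The proof uses the directions only through Lemma 2. It therefore covers every CGPM whose directions satisfy those two inequalities and which uses the test (3).

**Remark 2.** Part (iii) bounds the probability that the system is solvable in $B_D$ and (15) fails. It does not assert solvability, and parts (ii) and (iii) say nothing if $F(\mathscr C)$ has measure zero. If $p$ is supported in $F(\mathscr C\cap B_D)$, then (15) holds with probability at least $1-\delta$. Section 5 treats a formulation that is solvable for every $b$.

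An exceptional set is unavoidable. For $F(x)=x^3$ on $\mathscr C=\mathbb R$ and $b=0$, we have $|x_{k+1}-x_k|\le2\beta|x_k|^3$. Convergence from a small $x_0\ne0$ is therefore sublinear.

## 4. Sharpness of the Rate

This section studies two test problems analytically. No numerical experiments are reported.

### 4.1. Setup

Let $\mathscr C=\mathbb R^n$ and $\beta=1/L$, and center $B_D$ at the origin. Call $b$ *$T$-slow* if (1) has a unique solution $x^*$, this solution lies in $B_D$, and for some $x_0\in B_D\setminus\{x^*\}$ Algorithm 1 satisfies

$$\|x_k-x^*\|\ge e^{-k/T}\|x_0-x^*\|\qquad\text{for all }k.$$

As in Theorem 1(iii), the starting point may depend on $b$.

**Lemma 7.** *Let $F$ be monotone and $L$-Lipschitz, and let (1) have a unique solution $x^*\in\operatorname{int}B_D$. Let $\Pi$ be a two-dimensional subspace and $Z:\Pi\to\Pi$ a linear map with $F_b(x^*+y)=Zy$ for all small $y\in\Pi$. Suppose that, for some $m\in(0,L/10]$,*

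$$\|Zy\|=m\|y\|,\qquad y^TZy\le\frac{m^2}{L}\|y\|^2\qquad(y\in\Pi).$$

*Then $b$ is $T$-slow with $T=L^2/(22m^2)$.*

*Proof.* Choose $x_0\in x^*+\Pi$ close to $x^*$ but different from it, and put $r_k=\|x_k-x^*\|$. Suppose that $x_k\in x^*+\Pi$, that $0<r_k\le r_0$, and that the previous direction, if any, lies in $\Pi$. Then $d_k\in\Pi$, and

$$\|z_k-x_k\|\le\frac{2m}{L}r_k\le\frac{r_k}2.$$

Thus $r_k/2\le\|z_k-x^*\|\le3r_k/2$. If $r_0$ is small enough, $F_b(z_k)=Z(z_k-x^*)$, and so $x_{k+1}\in x^*+\Pi$. Moreover,

$$\xi_k\|F_b(z_k)\|\le\|z_k-x_k\|\le\frac{2m}{L}r_k,\qquad\|F_b(z_k)\|\ge\frac{mr_k}{2},$$

which gives $\xi_k\le4/L$. Identity (8) now yields

$$0\le r_k^2-r_{k+1}^2\le\frac{4m^2}{L^2}r_k^2+\frac8L\cdot\frac{m^2}{L}\cdot\frac94r_k^2=\frac{22m^2}{L^2}r_k^2.$$

The induction therefore continues. Since $1-x\ge e^{-2x}$ on $[0,0.22]$, the claim follows. □

### 4.2. Lower Bounds

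**Theorem 2.** *Let $L,D>0$ and $c=1/(22\cdot48^2)$.*

*(i) Let $n\ge2$, $\delta\in(0,1/2]$ and $LDV\ge240n\delta$. There are a monotone $L$-Lipschitz map $F$ and a density $p$ with $V(p)\le V$ such that $b$ is $c(LDV/\delta)^2$-slow with probability at least $2\delta$.*

*(ii) Let $n$ be even and $LD\ge120s\sqrt n$. There is a monotone $L$-Lipschitz map $F$ such that $b\sim N(0,s^2I)$ is $(c\,nL^2D^2/s^2)$-slow with probability at least $2/3$.*

*Proof.* (i) Put $m=48\delta/(DV)$, so that $m\le L/(5n)$. On $\mathbb R^2\times\mathbb R^{n-2}$, let

$$F(x',x'')=(mJx',Lx''),$$

where $J$ is the rotation by a right angle. Let $\Omega$ be the product of the centered balls of radii $mD/4$ and $LD/4$ in the two factors. The uniform density on $\Omega$ has total variation

$$\frac8{mD}+\frac{4(n-2)}{LD}\le\frac{12}{mD}.$$

Mix this density, with weight $2\delta$, and a Gaussian density of total variation at most $V/2$. The mixture satisfies $V(p)\le24\delta/(mD)+V/2=V$.

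For $b\in\Omega$, the unique solution has norm less than $D/2$. Lemma 7 applies with $Z=mJ$ and gives (i).

(ii) Write $n=2\ell$ and $b=(u,v)\in\mathbb R^\ell\times\mathbb R^\ell$. Put

$$r=\frac{6s}n,\qquad M=\frac{D\sqrt n}{24s}.$$

On $\mathbb R^\ell$, define

$$\phi(u)=\min\{r,|u_1|,\dots,|u_\ell|\},\qquad f_1(u)=r+\sum_{i=1}^\ell|u_i|,\qquad f_2=f_1-\phi.$$

The function $f_2$ is the maximum of the sums obtained by omitting one term of $f_1$. Hence $f_1$ and $f_2$ are convex and $\sqrt\ell$-Lipschitz. Let

$$\Phi(u,v)=M\big[\phi(u)\phi(v)+rf_2(u)-rf_1(v)\big].$$

Up to terms independent of $u$, this function equals

$$M\big[\phi(v)f_1(u)+(r-\phi(v))f_2(u)\big].$$

Up to terms independent of $v$, it equals

$$-M\big[(r-\phi(u))f_1(v)+\phi(u)f_2(v)\big].$$

Since $0\le\phi\le r$, the function $\Phi$ is convex–concave and $Mr\sqrt\ell$-Lipschitz in each block. By Lemma 1(iv), the operator $S=\partial_u\Phi\times\partial_v(-\Phi)$ is maximal monotone. Its values have norm at most $Mr\sqrt n=D/4$. By Lemma 1(iii),

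$$F=(S+I/L)^{-1}$$

is monotone and $L$-Lipschitz on $\mathbb R^n$. The solution set of $F(x)=b$ is $S(b)+b/L$.

For a standard normal variable $\zeta$, log-concavity of the tail gives $\mathbb P(|\zeta|\ge x)\le e^{-\sqrt{2/\pi}\,x}$ for $x\geq 0$. Therefore

$$\mathbb P\Big(\min_i|u_i|\ge r\Big)\le e^{-3\sqrt{2/\pi}}<0.1,$$

and the same holds for $v$. Markov's inequality gives $\mathbb P(\|b\|>4s\sqrt n)\le1/16$. Thus, with probability greater than $2/3$,

$$\min_i|u_i|<r,\qquad\min_j|v_j|<r,\qquad\|b\|\le4s\sqrt n,$$

and the coordinates of $b$ are nonzero with distinct absolute values.

Fix such a $b$, and let $i$ and $j$ be the minimizing indices. Near $b$, the functions $\phi,f_1,f_2$ are affine in each block, with $\phi(u)=\pm u_i$ and $\phi(v)=\pm v_j$. So $S$ is single-valued and affine near $b$. Its linear part is $\pm MJ$ on the coordinate plane $\Pi$ of $(u_i,v_j)$, and is zero on $\Pi^\perp$.

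The solution $x^*$ is therefore unique, and $\|x^*\|\le D/4+D/30<D$. Near $x^*$, the map $F$ is affine, and its linear part on $\Pi$ is $Z=(I/L\pm MJ)^{-1}$. For $y\in\Pi$,

$$\|Zy\|=m\|y\|,\qquad y^TZy=\frac{m^2}{L}\|y\|^2,\qquad m=(M^2+L^{-2})^{-1/2}\le\frac1M.$$

Since $LM\ge5n\ge10$, Lemma 7 applies. It gives

$$T\ge\frac{L^2M^2}{22}=\frac{nL^2D^2}{22\cdot24^2s^2},$$

which proves (ii). □

**Remark 3.** A restriction like $LD\ge120s\sqrt n$ is natural. The set $F(B_D)$ lies in a ball of radius $LD$, and such a ball has Gaussian probability $2/3$ only if $LD$ is at least of order $s\sqrt n$. Theorem 2 concerns Algorithm 1 and is not a lower bound for all methods.

## 5. Application in Variational Inequalities

### 5.1. Variational Inequalities

Let $\mathscr C\subseteq B_D$ be nonempty, compact and convex, and let $F$ be monotone and $L$-Lipschitz on $\mathbb R^n$. Consider the problem

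$$b\in F(x)+N_{\mathscr C}(x). \tag{17}$$

It is solvable for every $b$, and its solutions may lie on the boundary of $\mathscr C$. Every solution of (1) solves (17).

We use the following result on anchored extragradient methods [19, 20]. There are an absolute constant $c_1$ and a method which, given $L$ and $u_0\in\mathscr C$, produces after $N\ge1$ iterations a point $u_N\in\mathscr C$ with

$$\operatorname{dist}\big(b,F(u_N)+N_{\mathscr C}(u_N)\big)\le\frac{c_1L\|u_0-x^*\|}{N} \tag{18}$$

for every solution $x^*$ of (17). The method uses $O(N)$ evaluations and projections and stores a bounded number of vectors. Restarting such a method under an assumed error bound is standard (see, for example, [21]). Lemma 6 supplies the error bound.

### 5.2. Smoothed Complexity

**Theorem 3.** *In the setting of Section 5.1, let $b$ have a density $p$ with $V(p)\le V$, and let $\delta\in(0,1)$. Restart the method in (18) from its output every $N=\lceil226c_1LDV/\delta\rceil$ iterations. With probability at least $1-\delta$, problem (17) has a unique solution $x^*$, and for every $\varepsilon\in(0,D]$ a point within distance $\varepsilon$ of $x^*$ is obtained after*

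$$O\!\left(\Big(1+\frac{LDV}{\delta}\Big)\ln\frac{2D}\varepsilon\right)$$

*evaluations and projections. On the same event, if (1) is solvable, then $x^*$ is its solution.*

*Proof.* Apply Lemma 6 to $A=F+N_{\mathscr C}$ with $t=113DV/\delta$. With probability at least $1-\delta$, we have $b\notin E_t(A)$. In that case the solution of (17) is unique, and

$$\|x-x^*\|\le t\operatorname{dist}(b,A(x))\qquad\text{for all }x\in\mathscr C.$$

By (18), each cycle multiplies the distance to $x^*$ by at most $tc_1L/N\le1/2$. The initial distance is at most $2D$, so $\lceil\log_2(2D/\varepsilon)\rceil$ cycles suffice. The last assertion follows from uniqueness. □

Unlike Algorithm 1, this restarted method uses the values of $L$, $D$, $V$ and $\delta$.

## 6. Conclusions

For locally Lipschitz monotone equations, a random right-hand side can replace the error bound assumed in earlier linear convergence results. Outside an event of probability $\delta$, Algorithm 1 halves the distance to the solution every $O(1+(LDV/\delta)^2)$ iterations, provided a solution and the starting point lie in $B_D$. This order is attained within the class of densities of total variation at most $V$.

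For Gaussian data, the dependence on $n$, $L$, $D$ and $s$ is sharp at fixed confidence. We have not determined the best dependence on $\delta$ for that particular law, nor whether Algorithm 1 converges linearly for almost every solvable right-hand side when $F$ is merely continuous.
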